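# Short Proofs and a Correction for the Combined Regularization and Discretization of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stengl's a priori theory for regularized and discretized equilibrium problems rests on a Γ-convergence theorem for the Moreau–Yosida regularization and on a Diagonal theorem. Both are treated here by direct comparison arguments. The Diagonal theorem is proved in full, and its norm convergence statement for strongly convex functionals is reduced to one midpoint inequality. The Γ-convergence theorem is false as printed, and we give a counterexample. If the recovery sequences for the non-smooth term converge strongly instead of weakly, a few lines yield even Mosco-convergence, without convexity and without Attouch's theorem. Under the original hypotheses, the same lines yield weak Γ-convergence provided that the unregularized functional has weak recovery sequences. This condition is shown to be necessary.

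## 1 Introduction

Quasi-variational inequalities and Nash games ask for a point that minimizes a functional which itself depends on that point. A model case is the implicit obstacle problem: seek $u\in H_0^1(\Omega)$ that minimizes
$$\tfrac12\|\nabla v\|_{L^2}^2-(f,v)_{L^2}\quad\text{among all } v\in H_0^1(\Omega) \text{ with } v\ge\Phi(u).$$
In computations, the constraint is replaced by the penalty $\frac\gamma2\|(\Phi(u)-v)^+\|_{L^2}^2$, and $v$ is restricted to a finite element space. The abstract convergence theory for this procedure in [Ste21, Section 2] is the subject of the present work.

We use the framework of [HS21, Ste21]. Let $U_{\rm ad}$ be a non-empty, closed, convex subset of a reflexive Banach space $U$, and set $\overline{\mathbb R}:=\mathbb R\cup\{+\infty\}$. Consider functionals $\mathcal E:U_{\rm ad}\times U_{\rm ad}\to\overline{\mathbb R}$ with $\mathcal E(\cdot,u)\not\equiv+\infty$ for all $u$. The two arguments are called *control* and *feedback*. All sequences of controls and feedbacks are taken in $U_{\rm ad}$. A point $u$ is an *$\varepsilon$-equilibrium* if
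$$\mathcal E(u,u)\le\inf\mathcal E(\cdot,u)+\varepsilon,$$
and an *equilibrium* if this holds with $\varepsilon=0$.

A sequence $(\mathcal E_n)$ is *weakly Γ-convergent* to $\mathcal E$ if, whenever $u_n\rightharpoonup u$,
$$\mathcal E(u,u)\le\liminf_{n\to\infty}\mathcal E_n(u_n,u_n),\tag{1}$$
and every $v\in U_{\rm ad}$ has a *recovery sequence* $v_n\rightharpoonup v$ with
$$\limsup_{n\to\infty}\mathcal E_n(v_n,u_n)\le\mathcal E(v,u).\tag{2}$$
If one can always achieve $v_n\to v$ in norm, we speak of *Mosco-convergence* and write $\mathcal E_n\xrightarrow{M}\mathcal E$.

The key result of [Ste21, Section 2.1] asserts the weak Γ-convergence of Moreau–Yosida regularized functionals. The argument given there regularizes a second time, applies the semigroup law for envelopes, proves the convergence of envelopes with finite limiting parameter, and returns by Attouch's characterization of Mosco-convergence [Att84, Theorem 3.26]. We replace this chain by one estimate for almost minimizers.

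That result cannot be proved exactly as printed. Its hypotheses provide a weakly convergent recovery sequence for one summand, but control the other summands only along strongly convergent sequences. Proposition 6 shows that the statement fails for this reason. Theorem 1 proves the corrected statement. By Proposition 7, it also covers every instance in which the printed statement is true.

The second result, the Diagonal theorem of [Ste21, Section 2.2], couples regularization and discretization. Its original proof uses exact best responses on both levels, quadratic growth estimates around them, and a triangle inequality with six terms. We observe that, under strong convexity, each of the two limits is already strong. One lemma, applied twice, then gives the theorem, and no minimizer has to be constructed.

We know of no other proofs of these two results, but our tools are classical. Lemma 2 is the usual penalty argument. Compare [BH12, CV20] for envelopes of a fixed functional, and [KS18, Lemma 4.3 and Theorem 4.4] for distances to moving sets. The convergence of values in Lemma 5 is the standard Γ-convergence argument, which is also used in [Ste21]. The midpoint estimate is the familiar one from the proof of the Hilbert projection theorem, and strong stability under Mosco-convergence goes back to [Mos69]. Earlier convergence results for quasi-variational inequalities are found in [LM97]. Combined regularization and discretization for fixed constraints is studied in [HRR17].

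Section 2 contains the complete proofs of the convergence results. Section 3 and the appendix only serve to show that the correction is needed and is sharp.

## 2 A Priori Convergence by Direct Comparison

Let $Y$ be a reflexive Banach space, $Z$ a real Hilbert space, $A\in\mathcal L(U,Y)$ and $B\in\mathcal L(U,Z)$. Let $F$, $G$ and $H$ be $\overline{\mathbb R}$-valued functionals on $U_{\rm ad}\times U_{\rm ad}$, $Y\times U_{\rm ad}$ and $Z\times U_{\rm ad}$, respectively. For $0<\gamma<\infty$, the Moreau–Yosida regularization of $H$ is
$$H_\gamma(z,u):=\inf_{\zeta\in Z}\Big(H(\zeta,u)+\frac\gamma2\|\zeta-z\|^2\Big),$$
and we put $H_\infty:=H$. With $J(v,u):=F(v,u)+G(Av,u)$, define
$$\mathcal E(v,u):=J(v,u)+H(Bv,u),\qquad \mathcal E_\gamma(v,u):=J(v,u)+H_\gamma(Bv,u).$$
The choice $\zeta=z$ shows that $\mathcal E_\gamma\le\mathcal E$.

Each of the following conditions refers to all sequences $u_n\rightharpoonup u$.

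- **(A1)** $J(u,u)\le\liminf J(u_n,u_n)$.
- **(A2)** $H(z,u)\le\liminf H(z_n,u_n)$ whenever $z_n\rightharpoonup z$. Moreover, there is $M\ge 0$ with $H(z,w)\ge-M(1+\|z\|)$ for all $z,w$.
- **(A3)** $\limsup J(v_n,u_n)\le J(v,u)$ whenever $v_n\to v$.
- **(A4)** For every $v\in U_{\rm ad}$ there are $v_n\to v$ with $\limsup H(Bv_n,u_n)\le H(Bv,u)$.
- **(A5)** For every $\zeta\in Z$ there are $\zeta_n\to\zeta$ with $\limsup H(\zeta_n,u_n)\le H(\zeta,u)$.

We write **(S)** for the hypotheses printed in [Ste21]. They consist of (A1) and (A3) for $F$ and $G$ separately, (A2) with $H$ bounded from below, (A5), and (A4) with $v_n\rightharpoonup v$ in place of $v_n\to v$. They also require $F,G,H$ to be proper, convex and lower semicontinuous in the control.

### 2.1 Γ-Convergence for the Regularized Problems

**Theorem 1.** *Assume (A1) and (A2), and let $\gamma_n\to\infty$.*

*(i) The functionals $\mathcal E_n:=\mathcal E_{\gamma_n}$ satisfy (1).*

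*(ii) If (A3) and (A4) hold, then $\mathcal E_{\gamma_n}\xrightarrow{M}\mathcal E$. In particular, the sequence is weakly Γ-convergent.*

*(iii) For weak Γ-convergence, (A3) and (A4) may be replaced by the following condition:*
$$\text{for all } u_n\rightharpoonup u \text{ and } v\in U_{\rm ad} \text{ there are } v_n\rightharpoonup v \text{ with } \limsup_{n\to\infty}\mathcal E(v_n,u_n)\le\mathcal E(v,u).\tag{R}$$

The proof needs only the case $\gamma=\infty$ of the next lemma. The case $\gamma<\infty$ is included for the discretization.

**Lemma 2.** *Assume (A2). If $\gamma_n\to\gamma\in(0,\infty]$ with $0<\gamma_n<\infty$, and if $z_n\rightharpoonup z$ and $u_n\rightharpoonup u$, then*
$$H_\gamma(z,u)\le\liminf_{n\to\infty}H_{\gamma_n}(z_n,u_n).$$

*Proof.* Let $c$ be any real number larger than the right-hand side. Along a subsequence, there are $\zeta_n\in Z$ with
$$H(\zeta_n,u_n)+\frac{\gamma_n}2r_n^2<c,\qquad r_n:=\|\zeta_n-z_n\|.$$
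Since $(z_n)$ is bounded, the lower bound in (A2) gives $\gamma_nr_n^2\le C(1+r_n)$ with $C$ independent of $n$.

If $\gamma=\infty$, this forces $r_n\to0$. Hence $\zeta_n\rightharpoonup z$, and (A2) yields $H(z,u)\le c$.

If $\gamma<\infty$, then $(r_n)$ is bounded, so $\zeta_n\rightharpoonup\zeta$ along a further subsequence. By (A2) and the weak lower semicontinuity of the norm,
$$H_\gamma(z,u)\le H(\zeta,u)+\frac\gamma2\|\zeta-z\|^2\le c.\qquad\square$$

*Proof of Theorem 1.* Let $u_n\rightharpoonup u$. Adding (A1) to the inequality of Lemma 2 with $z_n=Bu_n$ gives (i). For (ii), take $v_n$ from (A4) and use (A3). For (iii), take $v_n$ from (R). In both cases,
$$\limsup_{n\to\infty}\mathcal E_{\gamma_n}(v_n,u_n)\le\limsup_{n\to\infty}\mathcal E(v_n,u_n)\le\mathcal E(v,u).\qquad\square$$

Part (ii) repairs the printed theorem by strengthening the convergence of the recovery sequence. Alternatively, one may keep (S) and require (A3) for all $v_n\rightharpoonup v$. Then (R) holds, and part (iii) applies.

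Part (ii) also contains the Mosco-convergence theorem of [Ste21] for a proper, convex, lower semicontinuous $H$ without feedback. Such a functional is weakly lower semicontinuous and has a continuous affine minorant, which gives (A2). Condition (A4) holds with $v_n=v$.

### 2.2 Convergence for the Regularized and Discretized Problems

We first discretize with $\gamma$ fixed. The indicator $I_K$ of a set $K$ equals $0$ on $K$ and $+\infty$ elsewhere.

**Proposition 3.** *Assume (A1)–(A3) and (A5), and let $0<\gamma<\infty$. Let $U_\ell\subseteq U$ be subspaces with $\operatorname{dist}(v,U_{\rm ad}\cap U_\ell)\to0$ for all $v\in U_{\rm ad}$. Then the functionals $\mathcal E_\gamma(v,u)+I_{U_\ell}(v)$ Mosco-converge to $\mathcal E_\gamma$ as $\ell\to\infty$.*

*Proof.* Let $u_\ell\rightharpoonup u$. Inequality (1) follows from (A1), Lemma 2 and $I_{U_\ell}\ge0$. Given $v$, choose $v_\ell\to v$ with $v_\ell\in U_{\rm ad}\cap U_\ell$ for large $\ell$. For any $\zeta\in Z$, testing the infimum in $H_\gamma$ with the sequence from (A5) gives
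$$\limsup_{\ell\to\infty}H_\gamma(Bv_\ell,u_\ell)\le H(\zeta,u)+\frac\gamma2\|\zeta-Bv\|^2.$$
Taking the infimum over $\zeta$ and adding (A3) proves (2). $\square$

Under (A1)–(A5), Theorem 1 and Proposition 3 supply the two Mosco limits required in the next theorem. For the rest of this subsection, however, the functionals need not have any particular form. We call $\mathcal E$ *$\alpha$-strongly convex*, where $\alpha>0$, if for all $v,w,u\in U_{\rm ad}$ and $t\in(0,1)$
$$\mathcal E(tv+(1-t)w,u)+\frac\alpha2t(1-t)\|v-w\|^2\le t\,\mathcal E(v,u)+(1-t)\,\mathcal E(w,u).$$

**Theorem 4 (Diagonal theorem).** *Let $u_n^\ell$ be an $\varepsilon_n^\ell$-equilibrium of $\mathcal E_n^\ell$, and let $u_n$ be an $\varepsilon_n$-equilibrium of $\mathcal E_n$. Assume that $\varepsilon_n\to0$ and $\delta_n:=\limsup_{\ell\to\infty}\varepsilon_n^\ell\to0$, and that*
$$\mathcal E_n^\ell\xrightarrow{M}\mathcal E_n,\quad u_n^\ell\rightharpoonup u_n\quad(\ell\to\infty),\qquad\qquad \mathcal E_n\xrightarrow{M}\mathcal E,\quad u_n\rightharpoonup u\quad(n\to\infty).$$
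*Then there are $L_1<L_2<\dots$ such that every choice of $\ell_n\ge L_n$ satisfies*
$$\lim_{n\to\infty}\Big(\inf\mathcal E_n^{\ell_n}(\cdot,u_n^{\ell_n})\Big)=\inf\mathcal E(\cdot,u)=\mathcal E(u,u).\tag{3}$$
*If all $\mathcal E_n^\ell$ and $\mathcal E_n$ are $\alpha$-strongly convex with a common $\alpha$, the numbers $L_n$ can be chosen such that also $u_n^{\ell_n}\to u$ in norm.*

The hypothesis on $\delta_n$ covers the assumption $\varepsilon_n^\ell\to0$ of [Ste21]. The limit sign in (3) is missing from the statement there, but (3) is what its proof establishes. The sign is needed, as $\mathcal E_n^\ell(v,u)=\mathcal E_n(v,u)=\|v\|^2+1/n$ shows.

It suffices to understand a single limit.

**Lemma 5.** *Let $\mathcal E_n\xrightarrow{M}\mathcal E$, and let $u_n\rightharpoonup u$ be $\varepsilon_n$-equilibria of $\mathcal E_n$ with $\delta:=\limsup\varepsilon_n<\infty$. Put $m_n:=\inf\mathcal E_n(\cdot,u_n)$ and $m:=\inf\mathcal E(\cdot,u)$. Then $m$ is finite, $u$ is a $\delta$-equilibrium of $\mathcal E$, and*
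$$\limsup_{n\to\infty}|m_n-m|\le\delta.$$
*If all $\mathcal E_n$ are $\alpha$-strongly convex, then also $\limsup\|u_n-u\|^2\le8\delta/\alpha$.*

*Proof.* By (2), $\limsup m_n\le\mathcal E(v,u)$ for every $v$. Together with (1), this gives
$$m-\delta\le\mathcal E(u,u)-\delta\le\liminf_{n\to\infty} m_n\le\limsup_{n\to\infty} m_n\le m.\tag{4}$$
Since $m<\infty$ and $\mathcal E(u,u)>-\infty$, all terms are finite, and the first assertions follow.

Let $v_n\to u$ be a recovery sequence for $v=u$. The value of $\mathcal E_n(\cdot,u_n)$ at the midpoint of $u_n$ and $v_n$ is at least $m_n$. Strong convexity therefore gives
$$m_n+\frac\alpha8\|u_n-v_n\|^2\le\frac12(m_n+\varepsilon_n)+\frac12\mathcal E_n(v_n,u_n).$$
By (2) and (4),
$$\frac\alpha4\limsup_{n\to\infty}\|u_n-v_n\|^2\le\delta+\mathcal E(u,u)-\liminf_{n\to\infty} m_n\le2\delta.$$
As $v_n\to u$, the last assertion follows. $\square$

*Proof of Theorem 4.* Lemma 5 with $\delta=0$ gives $m_n\to m=\mathcal E(u,u)$ and, in the strongly convex case, $u_n\to u$.

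Discarding finitely many $n$, we may assume $\delta_n<\infty$. For fixed $n$, apply Lemma 5 to the limit $\ell\to\infty$. It provides $L_n>L_{n-1}$ such that, for all $\ell\ge L_n$,
$$\big|\inf\mathcal E_n^\ell(\cdot,u_n^\ell)-m_n\big|\le\delta_n+\frac1n$$
and, in the strongly convex case, $\|u_n^\ell-u_n\|^2\le 8\delta_n/\alpha+1/n$. Now take $\ell=\ell_n$ and let $n\to\infty$. $\square$

## 3 Sharpness of the Recovery Condition

We return to the functionals $\mathcal E$ and $\mathcal E_\gamma$ defined at the beginning of Section 2.

### 3.1 Case Study: A Moving Ball

**Proposition 6.** *For every sequence of positive numbers $\gamma_n\to\infty$, there are data satisfying (S) for which $(\mathcal E_{\gamma_n})$ is not weakly Γ-convergent to $\mathcal E$. For these data, a sequence of exact equilibria of $\mathcal E_{\gamma_n}$ converges weakly to a point that is not an equilibrium of $\mathcal E$.*

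*Proof.* Let $U=U_{\rm ad}=Y=Z=\ell^2$, with orthonormal basis $e_0,e_1,\dots$ and closed unit ball $D$. Define a compact operator $B$ and a weakly continuous affine map $\Phi$ by
$$Be_0:=e_0,\qquad Be_n:=\sqrt{2/\gamma_n}\,e_n\quad(n\ge1),\qquad \Phi(u):=e_0+2\big(u-(u,e_0)e_0\big).$$
Set $A:=\mathrm{id}$, $G:=0$ and
$$F(v,u):=\tfrac12\|v\|^2,\qquad H(z,u):=I_{BD}\big(z-B\Phi(u)\big).$$

The conditions on $F$ and $G$ are clear. The set $BD$ is non-empty, convex and weakly compact. Hence $H\ge0$ is proper, convex and lower semicontinuous in $z$, and (A2) holds. For $u_n\rightharpoonup u$, the sequences
$$\zeta_n:=\zeta+B\big(\Phi(u_n)-\Phi(u)\big)\to\zeta,\qquad v_n:=v+\Phi(u_n)-\Phi(u)\rightharpoonup v$$
satisfy $H(\zeta_n,u_n)=H(\zeta,u)$ and $H(Bv_n,u_n)=H(Bv,u)$. Thus (S) holds.

Now consider
$$s_n:=\frac{2\gamma_n}{2+3\gamma_n},\qquad u_n:=s_ne_0+\sqrt{4-s_n^2}\,e_n,\qquad w_n:=-\tfrac12u_n.$$
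Then $\|u_n\|=2$, $w_n\in D$ and $u_n\rightharpoonup u:=\frac23e_0$. By definition, $\mathcal E_{\gamma_n}(v,u_n)=\inf_{w\in D}q_n(v,w)$ for the convex function
$$q_n(v,w):=\tfrac12\|v\|^2+\tfrac{\gamma_n}2\big\|B\big(v-w-\Phi(u_n)\big)\big\|^2.$$
We compute
$$\gamma_nB^2\big(u_n-w_n-\Phi(u_n)\big)=\gamma_n\big(\tfrac32s_n-1\big)e_0-\sqrt{4-s_n^2}\,e_n=-u_n.$$
Hence $\nabla q_n(u_n,w_n)=(0,u_n)$. Since $(u_n,w-w_n)=(u_n,w)+2\ge0$ for $w\in D$, the pair $(u_n,w_n)$ minimizes $q_n$ on $U\times D$. Thus $u_n$ is an equilibrium of $\mathcal E_{\gamma_n}$, and
$$\mathcal E_{\gamma_n}(v,u_n)\ge\mathcal E_{\gamma_n}(u_n,u_n)\ge\tfrac12\|u_n\|^2=2\qquad\text{for all }v\in U.$$
On the other hand, $\Phi(u)=e_0$ gives $\mathcal E(0,u)=0<\frac29=\mathcal E(u,u)$. So $v=0$ has no recovery sequence, and $u$ is not an equilibrium. $\square$

### 3.2 Necessity of the Condition (R)

**Proposition 7.** *Assume (S), and let $\gamma_n\to\infty$. Then $(\mathcal E_{\gamma_n})$ is weakly Γ-convergent to $\mathcal E$ if and only if (R) holds.*

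Sufficiency is Theorem 1(iii). Necessity is proved in the appendix by slowing down the feedback sequence until the penalty is almost exact. A related use of large penalty parameters, for a fixed constraint, appears in [MR21, Theorem 4.3], which follows [HRR17].

## 4 Conclusion

The a priori theory of [Ste21], with its recovery hypothesis corrected, follows from two elementary facts. Almost minimizers in the Moreau–Yosida infimum approach their base points when the energy stays bounded and $\gamma\to\infty$. Under strong convexity, two almost minimizers of the same functional are close to each other. For moving constraints, compactness of $B$ and weak continuity of the constraint map do not suffice in general, and a recovery condition such as (A4) or (R) has to be verified.

## A Appendix

*Proof of necessity in Proposition 7.* Assume weak Γ-convergence. Fix $u_k\rightharpoonup u$ and $v\in U_{\rm ad}$. We may suppose $\mathcal E(v,u)<\infty$, since otherwise $v_k=v$ satisfies (R).

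*Step 1.* Let $(\varphi_j)$ be any sequence in the unit ball of $U^*$, and put $p(x):=\sum_j2^{-j}|\varphi_j(x)|$. We construct a bounded sequence $(v_k)$ with
$$p(v_k-v)\to0,\qquad\limsup_{k\to\infty}\mathcal E(v_k,u_k)\le\mathcal E(v,u).\tag{5}$$

For each $k$ there is $\beta_k$ with the following property. If $\gamma\ge\beta_k$, $w\in U_{\rm ad}$, $\|w\|\le k$ and $\mathcal E_\gamma(w,u_k)\le k$, then some $w'\in U_{\rm ad}$ satisfies
$$p(w'-w)\le\tfrac1k,\qquad\|w'\|\le\|w\|+1,\qquad\mathcal E(w',u_k)\le\mathcal E_\gamma(w,u_k)+\tfrac1k.\tag{6}$$
Otherwise, there are counterexamples $w_i$ with parameters $\lambda_i\to\infty$, and $w_i\rightharpoonup w'\in U_{\rm ad}$ along a subsequence. Then $p(w'-w_i)\to0$ and $\|w'\|\le\liminf\|w_i\|$. By (S), $J(\cdot,u_k)$ is weakly lower semicontinuous, so Lemma 2 gives
$$\mathcal E(w',u_k)\le\liminf_{i\to\infty}\mathcal E_{\lambda_i}(w_i,u_k)\le k.$$
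Thus $w'$ satisfies (6) for large $i$, a contradiction.

Choose $0=n_0<n_1<\dots$ with $\gamma_{n_k}\ge\beta_k$ for $k\geq 1$, and set $\tilde u_n:=u_k$ for $n_{k-1}<n\le n_k$. Then $\tilde u_n\rightharpoonup u$, so there are $w_n\rightharpoonup v$ with $\limsup\mathcal E_{\gamma_n}(w_n,\tilde u_n)\le\mathcal E(v,u)$. For large $k$, (6) applies to $w=w_{n_k}$ and $\gamma=\gamma_{n_k}$. The resulting points $v_k:=w'$ are bounded and satisfy (5).

*Step 2.* It remains to choose $(\varphi_j)$ such that (5) leads to weak convergence. For each $k$ and each finite set $\Psi\subset U^*$, consider the map
$$w\mapsto\big(\mathcal E(w,u_k),\|w\|,(\varphi(w))_{\varphi\in\Psi}\big)$$
from $\operatorname{dom}\mathcal E(\cdot,u_k)$ into a Euclidean space. Fix a countable subset $D(k,\Psi)$ of this domain whose image is dense in the range of the map.

Start with $\Psi_0:=\{0\}$. Given a countable set $\Psi_i$, let $X_i$ be the closed span of $v$ and all $D(k,\Psi)$ with $k\in\mathbb N$ and $\Psi\subseteq\Psi_i$ finite. As $X_i$ is separable, the unit ball of $U^*$ contains a countable set $\Psi_{i+1}\supseteq\Psi_i$ with $\|x\|=\sup_{\varphi\in\Psi_{i+1}}|\varphi(x)|$ on $X_i$. Let $(\varphi_j)$ enumerate $\bigcup_i\Psi_i$, and let $X$ be the closure of $\bigcup_iX_i$. By continuity, $\|x\|=\sup_j|\varphi_j(x)|$ on $X$.

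Apply Step 1 to this sequence $(\varphi_j)$. For large $k$, replace $v_k$ by a point of $D(k,\{\varphi_1,\dots,\varphi_k\})\subseteq X$ whose image differs from that of $v_k$ by at most $1/k$ in each coordinate. The new sequence is bounded and still satisfies (5). Every weak subsequential limit lies in $X$ and agrees with $v$ under all $\varphi_j$, so it equals $v$. By reflexivity, $v_k\rightharpoonup v$, which proves (R). $\square$
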